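# A Short Analysis of Local Search in Smooth Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Kannan and Nolte says that a random greedy algorithm minimizes a linear function over a smooth convex set, up to an error $\epsilon$, with $O^*(D^3\delta n/\epsilon^2)$ membership queries. We give a short and complete proof. One integral in the plane replaces their three volume estimates. Their analysis of the stages, which was omitted as technical, becomes unnecessary, because the last stage alone reaches the required accuracy. The same geometry gives their bound for gradient descent in a few lines.

## 1. Introduction

Kannan and Nolte [6] study two local methods for minimizing $c\cdot x$ over a smooth convex set $M\subset\mathbf R^n$. One follows gradients. The other, random greedy, needs only a membership oracle. It samples a point within distance $r$ of the current one and, if the sample is feasible and better, continues in that direction to the border of $M$. Their main theorem, Theorem 3 of [6], bounds the number of oracle calls of this method.

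Our proof rests on one observation. Let $t$ be the inner unit normal at a border point and $\delta$ the smoothness constant. The chord of $M$ in a unit direction $u$ has length at least $(t\cdot u)/\delta$. An accepted step therefore gains at least
$$(t\cdot u)(-c\cdot u)/\delta,$$
however small $r$ is. This expression depends only on the projection of $u$ to a plane, so it is easy to average. The resulting recursion for the expected error proves the theorem.

The proof consists of Sections 3 and 5, together with Section 6 if $\delta<1$. It keeps the radii and stage lengths of [6], including the constant 50. Section 4 treats gradient descent and is not needed for the main theorem.

## 2. Comparison

The argument in [6] estimates the volumes of three parts of the sampling ball: the points lost to curvature, a wedge of improving points, and the points that improve too little (Lemmas 4–6 there). A step is credited only with the progress of the sample itself, which is proportional to $r$. So $r$ must be neither too large nor too small for the unknown error, and the stages have to keep the two matched. That part of the proof is not given in [6]. A companion paper [5] treats the Component Commonality Problem. We know of no later proof of the general theorem.

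We credit a step with the progress of its line search, so only an upper bound on $r$ matters. We need no volume formulas, no invariant for the search interval and no union bound over stages. None of the lemmas of [6] is assumed, although our Lemma 2 is a form of their angle lemma.

Several ingredients are known. Describing smoothness by an inner tangent ball is standard; see Dieker and Vempala [4] and Liu and Grimmer [8]. Section 6 proves a case of Blaschke's rolling theorem [1, 2]. Averaging the progress of a random line search and then solving a recursion is the plan used for unconstrained problems by Stich, Müller and Gärtner [10], who credit earlier work of Karmanov. The main term of our integral is the arc-cosine kernel of Cho and Saul [3]. The contribution here is the use of these tools to analyse random greedy.

Other algorithms depend much better on $\epsilon$. Lee, Sidford and Vempala [7] need $O^*(n^2)$ membership queries for any convex body with known inner and outer balls. Such results do not bound the running time of random greedy, and we do not use them.

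## 3. Smoothness

As in [6], $M=\{x:F(x)\le\gamma\}$ is closed and convex, and each border point $x$ has a unit vector $t=t(x)=-\nabla F(x)/|\nabla F(x)|$.

**Definition 1** ([6]). *$M$ is $(\lambda,r)$-smooth if $x+v\in M$ for every border point $x$ and every $v$ with $|v|\le r$ and $t\cdot v\ge\lambda$.*

The hypothesis of both theorems is that, for some $\delta>0$,
$$M\text{ is }(\lambda,r)\text{-smooth for all }r\le1\text{ and }\lambda\ge\delta r^2.\tag{1}$$

We are given a unit vector $c$ and a point $x_f\in M$. The set $S=\{y\in M:c\cdot y\le c\cdot x_f\}$ has finite diameter $D$. Let $x^*\in S$ be an optimal point and let $\Delta(x)=c\cdot(x-x^*)$ be the error of $x$.

We assume $0<\epsilon<D$, since for $\epsilon\ge D$ the point $x_f$ is good enough. Both algorithms begin by moving from $x_f$ to the border in direction $-c$. This solves the problem if $n=1$, so let $n\ge2$.

**Lemma 1.** *If $x$ is a border point and $t\cdot v\ge\delta|v|^2$, then $x+v\in M$. In particular, $x+\rho u\in M$ for every unit vector $u$ and $0\le\rho\le(t\cdot u)/\delta$.*

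**Proof:** For $|v|\le1$ this is (1) with $r=|v|$. The hypothesis forces $|v|\le1/\delta$, so we are done if $\delta\ge1$. The case $\delta<1$ is completed in Section 6. □

The points $x+v$ of Lemma 1 form a ball of radius $1/(2\delta)$ through $x$. Any hyperplane supporting $M$ at $x$ also supports the part of this ball with $|v|\le 1$. So this hyperplane is unique and has inner normal $t$:
$$t\cdot(y-x)\ge0\quad\text{for all }y\in M.\tag{2}$$

Let $\theta\in[0,\pi]$ be the angle between $t$ and $c$, and put $s=|t-c|=2\sin(\theta/2)$.

**Lemma 2.** *Every border point $x$ of $M$ that lies in $S$ satisfies $\Delta(x)\le Ds$.*

**Proof:** By (2), $c\cdot(x-x^*)\le(c-t)\cdot(x-x^*)\le sD$. □

## 4. The gradient descent method

The procedure Decrease of [6] moves from a border point $x$ to $x+\lambda t$, where $\lambda=\alpha^2/(6\delta)$. It then goes to the border along the unit vector $e$ in direction $-c+(t\cdot c)t$. In [6] the parameter $\alpha$ comes from a binary search for the optimal value. We take $\alpha=s/2$, which can be read off from the gradient. If $t=c$, then $x$ is optimal and we stop. If $t=-c$, any unit vector $e\perp t$ will do.

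**Theorem 1.** *After at most $\lceil24D^2\delta/\epsilon\rceil$ calls of Decrease the error is at most $\epsilon$.*

In the cost model of [6], a call with its exact line search counts as $O(\log D)$ evaluations of $F$. So this gives the bound of Theorem 1 there, with one logarithm fewer.

**Proof:** The vector $v=\lambda t+\frac{\alpha}{3\delta}e$ satisfies $\delta|v|^2=\lambda(\alpha^2/6+2/3)\le\lambda=t\cdot v$. By Lemma 1 the line search goes at least as far as $x+v$. With $k=\cos(\theta/2)\in[0,1]$, the error therefore drops by at least
$$-c\cdot v=\frac{\alpha}{3\delta}\sin\theta-\lambda\cos\theta=\lambda(1+4k-2k^2)\ge\lambda\ge\frac{\Delta^2}{24\delta D^2}.$$
The last inequality is Lemma 2. Hence each call raises $1/\Delta$ by at least $1/(24\delta D^2)$. □

## 5. Membership Oracle

Figure 1 restates the random greedy algorithm, which is Figure 3 of [6].

```
Procedure Randomgreedy
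  x = last point of M on the ray from x_f in direction −c;
  U = c·x_f;  L = U − D;
  Repeat                                        (a stage)
     W = U − L;  r = W/(50 D δ √n);
     Repeat ⌈50 D³ δ n / W²⌉ times              (a trial)
        draw x' uniformly from the ball B(x,r);
        If x' ∈ M and c·x' < c·x then
           x = last point of M on the ray from x through x';
     If c·x ≤ U − W/3 then U = U − W/3 else L = L + W/3;
  Until U − L ≤ ε;
  Return x;
```
**Figure 1. Random greedy**

The figure fixes two conventions. The first line puts $x$ on the border, as the analysis in [6] assumes. Also, every sample advances the counter, whereas the figure printed in [6] counts only accepted samples. Read literally, that loop never ends once $x$ is optimal. Counting all samples is the reading under which the stage lengths add up to the bound claimed there.

**Theorem 2** (Theorem 3 of [6]). *Assume (1). Random greedy makes $O^*(D^3\delta n/\epsilon^2)$ calls to the membership oracle and returns a point $z\in M$ with $\mathbf E\,\Delta(z)\le\frac34\epsilon$. The best of $k$ independent runs satisfies $c\cdot z\le\min_{y\in M}c\cdot y+\epsilon$ with probability at least $1-(3/4)^k$.*

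Here $O^*$ hides logarithmic factors. No success probability is specified in [6], and certainty is impossible because all samples may point uphill. Failure probability $p$ costs a factor $O(\log(1/p))$.

We first take the line searches to be exact, as in [6], and remove this assumption in Section 5.1. We begin with a single trial. Put $b=3r\delta\sqrt{n/2}$.

**Lemma 3.** *The decrease $G\ge0$ of the error in a trial of radius $r$ at a border point satisfies*
$$\mathbf E\,G\ge\frac{s^2(s-b)}{6\pi n\delta}.$$

**Proof:** The direction $u$ of $x'-x$ is uniform on the unit sphere. On the wedge $t\cdot u>0>c\cdot u$ we have
$$G\ge\Big(\frac{t\cdot u}{\delta}-r\Big)(-c\cdot u).\tag{3}$$
This is trivial if the first factor is negative. Otherwise Lemma 1 shows that $x'$ is accepted and that the line search travels at least $(t\cdot u)/\delta$.

Project $u$ to a plane containing $t$ and $c$. By symmetry, the polar angle $\phi$ of the projection is uniform and independent of its length $\ell$. Also $\mathbf E\,\ell^2=2/n$, so $\mathbf E\,\ell\le\sqrt{2/n}$. Measure $\phi$ so that $t\cdot u=\ell\sin\phi$ and $-c\cdot u=\ell\sin(\theta-\phi)$. The wedge is then $0<\phi<\theta$, and
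$$\mathbf E\,G\ge\frac1{2\pi}\int_0^\theta\Big(\frac{2\sin\phi}{n\delta}-r\sqrt{\frac2n}\Big)\sin(\theta-\phi)\,d\phi=\frac{3(\sin\theta-\theta\cos\theta)-bs^2}{6\pi n\delta},$$
where we used $1-\cos\theta=s^2/2$. Finally, $3(\sin\theta-\theta\cos\theta)\ge s^3$. Indeed, both sides vanish at $\theta=0$, and their derivatives satisfy $3\theta\sin\theta\ge3s\sin\theta$. □

**Proposition 1.** *After $N$ trials of radius $r$, started at any border point of $M$ in $S$,*
$$\mathbf E\,\Delta\le bD+\sqrt{3\pi n\delta D^3/N}.$$

**Proof:** Let $\kappa=1/(6\pi n\delta D^3)$. Lemmas 2 and 3, together with $G\ge0$, give $\mathbf E\,G\ge\kappa\max(\Delta-bD,0)^3$ at every current point.

Let $y_j$ be the expectation of $\Delta-bD$ after $j$ trials. This sequence does not increase, so we may assume $y_0,\dots,y_N>0$. Jensen's inequality gives $y_j-y_{j+1}\ge\kappa y_j^3$. By convexity of $y^{-2}$,
$$y_{j+1}^{-2}\ge y_j^{-2}+2y_j^{-3}(y_j-y_{j+1})\ge y_j^{-2}+2\kappa.$$
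Hence $y_N\le(2\kappa N)^{-1/2}$. □

**Proof of Theorem 2:** Either outcome of the test at the end of a stage multiplies $W$ by $2/3$. So the radii and stage lengths are deterministic, and the last stage has $\epsilon<W\le\frac32\epsilon$. Apply Proposition 1 to this stage alone. Wherever it starts,
$$\mathbf E\,\Delta(z)\le\Big(\frac3{50\sqrt2}+\sqrt{\frac{3\pi}{50}}\Big)W\le(0.043+0.435)W<\frac W2\le\frac34\epsilon.\tag{4}$$
By Markov's inequality a run fails with probability at most $3/4$, so $k$ independent runs all fail with probability at most $(3/4)^k$.

Apart from rounding, the stage lengths form a geometric series with sum at most $90D^3\delta n/\epsilon^2$. Each trial costs one query and at most one line search. As shown next, a line search needs only logarithmically many queries. □

### 5.1. Line search by bisection

A downhill ray from a point of $S$ leaves $M$ within distance $D$. So $\lceil\log_2(D/\eta)\rceil$ queries find a feasible point on the ray within $\eta$ of its exit point. Use $\eta=\min(r,W)/100$ throughout, with the $r$ and $W$ of the last stage. We check that (4) survives.

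Let $\bar x$ be a border point nearest to the current point $x$, and put $t=t(\bar x)$ and $d=|x-\bar x|\le\eta$. The ball $B(x,d)\subset M$ touches the supporting hyperplane at $\bar x$, so $x=\bar x+dt$. By (2), $t\cdot(x^*-x)\ge-d$, and Lemma 2 becomes $\Delta(x)-\eta\le Ds$.

Next let $v=dt+\rho u$ with $0\le\rho\le(t\cdot u)/\delta-2\eta$. Since $\delta d\le\delta r\le1$,
$$\delta|v|^2\le\delta d^2+\delta\rho(\rho+2d)\le d+\rho\,t\cdot u=t\cdot v.$$
So $x+\rho u=\bar x+v\in M$ by Lemma 1. Bisection loses at most another $\eta$, and (3) holds with $r+3\eta$ in place of $r$.

The proofs above now apply with $\Delta-\eta$ and $r+3\eta$. The bound in (4) becomes $(0.01+1.03\cdot0.043+0.435)W$, which is still less than $W/2$.

**Remark.** Repetition is needed only at low accuracy. With exact line searches, a single run fails with probability at most $e^{-Q/2}$, where $Q=\delta D^2/\epsilon$.

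To see this, consider a trial of the last stage with $\Delta>\epsilon$, so that $s>\epsilon/D$ and $b<0.07s$. Let $X$ be the positive part of the right side of (3) on the wedge, and $0$ elsewhere. Since $(t\cdot u)(-c\cdot u)\le s^2/4$, the variable $Z=4\delta\epsilon X/(Ds^3)$ lies in $[0,1]$. The proof of Lemma 3 gives $\mathbf E Z\ge0.19\,\epsilon/(nD)$, and so
$$\mathbf E\,e^{-Z}\le1-0.63\,\mathbf EZ\le e^{-0.119\,\epsilon/(nD)}.$$
The trial raises $\Phi=2Q\epsilon^2/\Delta^2$ by at least $4Q\epsilon^2X/\Delta^3\ge Z$. The stage has at least $22nDQ/\epsilon$ trials, so $e^{-\Phi}\mathbf 1[\Delta>\epsilon]$ ends with expectation at most $e^{-2.5Q}$. On failure this quantity exceeds $e^{-2Q}$, and Markov's inequality gives the claim.

## 6. Smoothness constants below one

Condition (1) speaks only of radii up to 1. For $\delta<1$ we must still show that the whole tangent ball of radius $R=1/(2\delta)$ lies in $M$. This can fail for a slab [8], so the boundedness of $S$ has to be used.

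Let $h(w)=\sup_{y\in M}w\cdot y$, and let $\Omega$ be the interior of the convex cone $\{h<\infty\}$. We use two standard facts [9, Theorem 10.1, Corollaries 8.7.1 and 14.2.2]. First, $h$ is continuous on $\Omega$. Second, a nonempty set $\{y\in M:w\cdot y\ge\beta\}$ is bounded if and only if $w\in\Omega$. Thus $-c\in\Omega$, and the supremum is attained for every $w\in\Omega$.

**Proof of Lemma 1 for $\delta<1$:** Put $g(w)=h(w)-R|w|$. Suppose the supremum for some $w\ne0$ is attained at $y$, so that $t(y)=-w/|w|$. For $w'$ near $w$, the point $y+Rt(y)+Rw'/|w'|$ lies on the tangent ball at $y$ and within distance 1 of $y$. It is therefore in $M$, and
$$g(w')\ge w'\cdot\big(y+Rt(y)\big)\quad\text{for }w'\text{ near }w,\text{ with equality at }w'=w.\tag{5}$$

Fix a border point $x$, move the origin to $x+Rt(x)$, and let $p=-t(x)$. By (5), $g(p)=0$ and $g\ge0$ near $p$. By separation, the claim $B(0,R)\subset M$ is equivalent to $g\ge0$ everywhere.

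Suppose $g(q)<0$. Adding a small positive multiple of $-c$ moves $q$ into $\Omega$ and keeps $g(q)<0$, because $h$ is sublinear. Since $n\ge2$, we may then perturb $q$ so that it is not parallel to $p$. The segment $[p,q]$ now avoids $0$ and lies in $\Omega$, except possibly for $p$.

On this segment $h$ is finite and convex, so $g$ is upper semicontinuous. Let $w$ be the maximizer of $g$ on the segment that is nearest to $q$. Then $w\ne q$ because $g(q)<g(p)$, and $w\ne p$ because $g\ge g(p)$ near $p$. For a small positive multiple $v$ of $q-p$, (5) gives
$$g(w+v)+g(w-v)\ge2g(w).$$
But $g(w+v)<g(w)$ and $g(w-v)\le g(w)$, a contradiction. □

## 7. Open Problems

A gradient step is guaranteed a gain of order $s^2/\delta$, and a random trial of small radius an expected gain of order $s^3/(n\delta)$. This accounts for the factor $nD/\epsilon$ between Theorems 1 and 2. For a ball of radius $1/(2\delta)$, (3) becomes an equality as $r\to0$, so the order of the one-step bound cannot be improved. We have not determined whether an entire run can require order $D^3\delta n/\epsilon^2$ trials to reach error $\epsilon$.
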